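\documentclass[10pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\tp}{{\mathsf T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Concentrated least squares weights on few nodes]{Concentrated least squares
weights on few nodes and Tchakaloff rules without small weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how few nodes an exact quadrature rule can have if every weight must stay
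within a relative tolerance $\sigma$ of its importance sampling value. The nodes
are chosen freely and may repeat. Consider first integration against a
probability measure on a real $N$-dimensional space that contains the constants
and whose Christoffel-type function is at most $K$. We show that $O(K/\sigma)$
nodes suffice, and that the weights can be those of ordinary least squares. This
order is optimal in the worst case. For any nonzero functional on a real or
complex $N$-dimensional subspace of $L^2$, we show that $O(N/\sigma)$ nodes
suffice relative to a Lewis density, with weights that need not come from least
squares. The best earlier bound we know of is $O(\sigma^{-2}N\log N)$. In the
first setting we also obtain an exact rule with fewer than $3N$ nodes and all
weights at least $c/K$, while no such bound is possible with $2N-3$ nodes. The
proofs are existential. They combine recent signing theorems of Guo, Fang and Lu
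and of Akbas and Sra with a new nonlinear rounding theorem.
\end{abstract}

\maketitle

\section{Introduction}

Let $V\subset L^2_\mu(D)$ have dimension $N$, and let $\cL$ be a linear
functional on $V$ with Riesz representer $L$. A quadrature rule with nodes $x_m$
and weights $w_m$ is \emph{exact} if
\begin{equation}\label{eq:exact}
  \sum_{m=1}^M w_m v(x_m)=\cL(v),\qquad v\in V.
\end{equation}
A simple way to obtain such a rule is to apply $\cL$ to a discrete least squares
fit \cite{Huy,Gla,MN}. When the nodes are drawn from $d\rho=\tau^2d\mu$, the
scaled weights $Mw_m$ converge to the \emph{reference weights}
$\omega(x_m)=\overline{L(x_m)}/\tau^2(x_m)$.

B\v{e}l\'ik, Narayan and Turnage \cite{BNT} made this convergence quantitative in
great generality. Under a relative admissibility condition, they show that
\begin{equation}\label{eq:conc}
  |Mw_m-\omega(x_m)|\le\sigma|\omega(x_m)|,\qquad m=1,\dots,M,
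\end{equation}
holds with high probability for some $M\asymp\sigma^{-2}QJ\log N$. Here $Q\ge N$
is the stability parameter of the sampler, and $J$ is a threshold for
$k\|L\|^2/|L|^2$, where $k$ is the Christoffel-type function of $V$. Estimate
\eqref{eq:conc} is the source of both their positivity and their stability
results. When the weights are positive, they then reduce the rule to $N$ nodes by
Carath\'eodory--Steinitz pruning. This step keeps the signs of the weights but
gives up all control of their sizes.

The construction thus yields a large rule whose weights are known and a small
rule whose weights are not. This suggests the question studied here:
\begin{quote}
\emph{How small can an exact rule be if its weights still satisfy
\eqref{eq:conc}, and can they still be the least squares weights?}
\end{quote}
The best bound we know of is due to Neumayer, Sch\"afer and Ullrich \cite{NSU}.
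They draw $O(\sigma^{-2}N\log N)$ independent nodes from a Lewis density and find
the weights by linear programming. For independent nodes the logarithm is
unavoidable. We show that for well-chosen nodes the logarithm and one power of
$\sigma$ can both be removed.

\subsection{Summary of contributions}
Throughout, nodes may be listed more than once, as in \cite{BNT}.
\begin{itemize}
\item \emph{Least squares weights on few nodes}: Suppose that $V$ and $\cL$ are
real, $Q<\infty$, and the zero set of $L$ is $\rho$-null. Then the least squares
rule satisfies \eqref{eq:conc} on some list of $O(BJ/\sigma)$ nodes. The constant
$B$ never exceeds $Q$, and it equals $1$ for unweighted least squares integration
with $1\in V$. Relative admissibility is not needed. See Theorem~\ref{thm:ls}.
\item \emph{Arbitrary functionals}: For every nonzero $\cL$, real or complex, a
Lewis density admits exact rules satisfying \eqref{eq:conc} for every
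$M\ge CN/\sigma$. These need not be least squares rules. See
Theorem~\ref{thm:general}.
\item \emph{Tchakaloff rules without small weights}: For integration against a
probability measure on a real space with $1\in V$ and $k\le K$, there is an exact
rule with fewer than $3N$ nodes and all weights at least $c/K$. See
Theorem~\ref{thm:small} and Corollary~\ref{cor:basic}.
\item \emph{Lower bounds}: In that setting the order $K/\sigma$ cannot be
improved, and rules with $2N-3$ nodes can be forced to have arbitrarily small
weights. See Proposition~\ref{prop:lower}.
\end{itemize}
Unlike \cite{BNT,MN,NSU}, we give no efficient procedure for finding the nodes.
Our proofs depend on the 2026 preprints of Guo, Fang and Lu \cite{GFL}, which
proves the Koml\'os conjecture, and of Akbas and Sra \cite{AS}, which extends it
to matrices. Those results concern linear functions of the signs, whereas least
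squares weights depend on the selected nodes through an inverse Gramian. The main
new ingredient is a rounding theorem that handles this dependence,
Theorem~\ref{thm:round}.

Section~\ref{sec:setup} fixes notation and states the main results, and
Section~\ref{sec:tools} collects the signing theorems. Sections~\ref{sec:thin}
and \ref{sec:round} develop the two steps of the construction, thinning and
rounding. The main theorems are proved in Sections~\ref{sec:proofs} and
\ref{sec:prune}. Section~\ref{sec:examples} gives the examples behind the lower
bounds, and Section~\ref{sec:conclusion} lists open questions.

\section{Setup and main results}\label{sec:setup}

\subsection{Notation}
We follow the notation of \cite{BNT}. The letters $c,C$ denote positive universal
constants, and $[n]=\{1,\dots,n\}$. For a matrix, $\|\cdot\|_2$ is the spectral
norm. The symbol $\circ$ denotes the entrywise product of vectors.

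Let $\mu$ be a positive measure on $D$, and let $\|\cdot\|$ be the norm of
$L^2_\mu(D)$. Fix pointwise defined orthonormal functions
$\bs\varphi=(\varphi_1,\dots,\varphi_N)^\tp$ spanning $V$. Let $\cL\ne0$, and put
\[
  \bs\ell=(\cL(\varphi_n))_{n\in[N]},\qquad L=\bs\ell^*\bs\varphi,\qquad
  k=\|\bs\varphi\|_2^2 .
\]
Then $\cL(v)=\int\overline Lv\,d\mu$ on $V$ and $|L|^2\le\|L\|^2k$. We call
$(V,\cL)$ \emph{real} if $V$ is closed under conjugation and $\cL$ is real on
real-valued functions. In that case we take $\bs\varphi$ real, so that $\bs\ell$
and $L$ are real too.

A \emph{sampler} is a probability measure $d\rho=\tau^2d\mu$. It satisfies the
\emph{coverage condition} if $k=0$ $\mu$-almost everywhere on $\{\tau^2=0\}$. We
use the parameters
\[
  Q=\esssup_{\rho}\frac{k}{\tau^2},\qquad
  B=\esssup_{\rho}\frac{|L|^2}{\|L\|^2\tau^2},\qquad
  p_J=\rho\bigl(\{k\|L\|^2\ge J|L|^2\}\bigr).
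\]
Under the coverage condition, $1\le B\le Q$. If $\rho(\{L=0\})=0$, then $p_J$ is
the tail probability of \cite{BNT}, and $p_J\to0$ as $J\to\infty$. Relative
admissibility asks for $Q<\infty$ and the faster decay $Jp_J\to0$.

Given nodes with $\tau^2(x_m)>0$, the empirical Gramian and the least squares
weights of a real pair are
\begin{equation}\label{eq:ls}
  \mb G^{(M)}=\frac1M\sum_{m=1}^M
  \frac{\bs\varphi(x_m)\bs\varphi(x_m)^\tp}{\tau^2(x_m)},\qquad
  w_m=\frac{\bs\ell^\tp(\mb G^{(M)})^{-1}\bs\varphi(x_m)}{M\tau^2(x_m)}.
\end{equation}
If $\mb G^{(M)}$ is invertible, these are the only exact weights of the form
$w_m=\mb c^\tp\bs\varphi(x_m)/(M\tau^2(x_m))$. Indeed, exactness of such weights
reads $\mb G^{(M)}\mb c=\bs\ell$.

\subsection{Concentrated rules and envelopes}

\begin{definition}[Concentrated rule]
A rule with nodes in $\{\tau^2>0\}$ is \emph{$\sigma$-concentrated} if it
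satisfies \eqref{eq:exact} and \eqref{eq:conc}. Here $M$ counts the nodes with
multiplicity.
\end{definition}

For general functionals, the role of $k$ passes to an $L^1$ quantity. Consider
the real vector space
\[
  U=\{\operatorname{Re}(\overline Lv):v\in V\}\subset L^1_\mu(D),\qquad P=\dim U .
\]
Then $1\le P\le2N$, and $P\le N$ for a real pair.

\begin{definition}[Envelope]
An integrable function $\lambda\ge0$ is an \emph{envelope} if
$\{\lambda>0\}=\{L\ne0\}$ up to a $\mu$-null set, and $U$ has a basis
$u_1,\dots,u_P$ with
\begin{equation}\label{eq:env}
  \int_{\{\lambda>0\}}\frac{u_iu_j}{\lambda}\,d\mu=\delta_{ij},\qquad
  \sum_{i=1}^Pu_i^2\le\lambda^2\quad\mu\text{-a.e.}
\end{equation}
We write $K_\lambda=\int\lambda\,d\mu$.
\end{definition}

Lewis's theorem \cite{Lew} (see also \cite[Proposition~2.1]{NSU}) provides a
basis and a function $\lambda$ satisfying \eqref{eq:env} with equality. This
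$\lambda$ is an envelope, because $|L|^2\in U$ and every element of $U$ vanishes
where $L$ does. It has $K_\lambda=P$, and we call $\lambda/P$ the \emph{Lewis
density}.

The \emph{basic setting} is the following: $\mu=\rho$ is a probability measure,
$V$ is closed under conjugation and contains $1$, $\cL$ is integration, and
$K=\esssup k<\infty$. Then $L=\omega=1$, $Q=K$, $B=1$ and $P=N$. The constant
$\lambda=K$ is an envelope, with $u_i=\sqrt K\varphi_i$.

\subsection{Main result: Least squares weights on few nodes}

\begin{theorem}[Concentrated least squares rule]\label{thm:ls}
Let $(V,\cL)$ be real. Assume the coverage condition, $Q<\infty$, and
$\rho(\{L=0\})=0$. Let $0<\sigma\le1/2$, and choose $J\ge1$ such that
\begin{equation}\label{eq:J}
  Qp_J\le\sigma/20 .
\end{equation}
Then there are $M\le CBJ/\sigma$ nodes, at most $CJ$ of them distinct, such that
$\|\mb G^{(M)}-\mb I\|_2\le1/2$ and the least squares rule \eqref{eq:ls} is
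$\sigma$-concentrated.
\end{theorem}

A value of $J$ satisfying \eqref{eq:J} always exists, since $p_J\to0$. The
mixture $\tau^2=\frac12(k/N+L^2/\|L\|^2)$ has $Q\le2N$ and $B\le2$. For this
sampler the bound reads $M\le CJ/\sigma$.

\subsection{Main results: General functionals and rules without small weights}
The next two theorems allow complex $V$ and $\cL$. They need neither the coverage
condition nor any decay of $p_J$.

\begin{theorem}[Concentrated rules for any functional]\label{thm:general}
Let $\lambda$ be an envelope. Assume that $\rho(\{L=0\})=0$ and that
$\lambda\le\Lambda\tau^2$ $\mu$-almost everywhere. For $0<\sigma\le1/2$ and every
integer $M\ge C\Lambda/\sigma$, there is a $\sigma$-concentrated $M$-point rule
with at most $CK_\lambda$ distinct nodes. Each weight $w_m$ is a positive
multiple of $\overline{L(x_m)}$. If $\tau^2$ is the Lewis density, the hypotheses
hold with $\Lambda=K_\lambda=P\le2N$.
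\end{theorem}

\begin{theorem}[Tchakaloff without small weights]\label{thm:small}
Let $\lambda$ be an envelope and let $r\in[P]$. There is an exact rule with at
most $2P+r-1$ distinct nodes in $\{\lambda>0\}$ and weights
\[
  w_m=t_m\overline{L(x_m)},\qquad t_m\ge\frac{c}{\lambda(x_m)}\sqrt{\frac rP}.
\]
\end{theorem}

Taking $J=2K$ in Theorem~\ref{thm:ls}, and $\lambda=K$ with $r\in\{N,1\}$ in
Theorem~\ref{thm:small}, gives the following.

\begin{corollary}\label{cor:basic}
In the basic setting:
\begin{enumerate}
\item For $0<\sigma\le1/2$ there are $M\le CK/\sigma$ nodes on which the
unweighted least squares rule is exact and has all weights in
$[(1-\sigma)/M,(1+\sigma)/M]$.
\item There is an exact rule with at most $3N-1$ nodes and all weights at least
$c/K$.
\item There is an exact rule with at most $2N$ nodes and all weights at least
$c/(K\sqrt N)$.
\end{enumerate}
\end{corollary}

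\subsection{Main result: Lower bounds}

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}
\item Let $N\ge3$, $K\ge N+1$ and $0<\sigma\le1/6$. There is an instance of the
basic setting with these $N$ and $K$ in which every $\sigma$-concentrated rule
has $M\ge K/(13\sigma)$.
\item Let $N\ge2$ and $0<\epsilon\le1/2$. There is an instance of the basic
setting with $K\le4N$ in which every exact rule on at most $2N-3$ distinct nodes
has a node whose total weight is nonzero and at most $\epsilon$ in modulus.
\item Let $0<\theta\le1$ and $\tau^2=\theta k/N+1-\theta$. For integration
against a probability measure on a real space containing $1$, the size of the
smallest $\frac12$-concentrated rule is unbounded, already for $N=2$.
\end{enumerate}
\end{proposition}

Part (1) shows that the bounds of Theorems~\ref{thm:ls} and \ref{thm:general} are
attained up to constants in the basic setting. Part (2) shows that a lower bound
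on the weights costs about twice the Tchakaloff number of nodes. Part (3) shows
that the induced and mixture samplers of \cite{BNT} cannot replace the Lewis
density in Theorem~\ref{thm:general}.

\subsection{Discussion: Consequences and variants}

\subsubsection{The largest possible smallest weight}
Let $V\ni1$ be closed under conjugation, and let $\cL$ be integration against a
probability measure. Let $K_*$ be the infimum of $\esssup_\nu k_\nu$ over all
probability measures $\nu$ that represent $\cL$ and have $V\subset L^2_\nu$. Here
$k_\nu$ is the Christoffel-type function of $V$ in $L^2_\nu$. Let $w_*$ be the
supremum of $\min_mw_m$ over all positive exact rules. Then
\[
  c/K_*\le w_*\le1/K_* .
\]
For the upper bound, a positive exact rule is itself such a measure, and it has
$k_\nu(x_m)\le1/w_m$. For the lower bound, apply Corollary~\ref{cor:basic}(2) to
$\nu$, after removing a $\nu$-null set outside which the $\nu$-null elements of
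$V$ vanish. So the classical bound of a weight by the Christoffel function has a
converse, valid for every such $V$ and $\cL$.

\subsubsection{Invariant spaces}
Suppose that, in the basic setting, a group acts transitively on $D$ and
preserves $\mu$ and $V$. Then $k\equiv N$, and Corollary~\ref{cor:basic}(1) gives
nearly equal weights on $O(N/\sigma)$ nodes with an absolute constant. This
covers polynomials on spheres of any dimension, trigonometric polynomials with
any finite symmetric frequency set containing $0$, and invariant spaces on finite
groups. Exactly equal weights are a different matter. They are available with
$O_d(N)$ nodes for polynomials on $\mathbb S^d$ \cite{BRV}, and with $O(N^2)$
nodes on path-connected homogeneous spaces \cite{Kane}.

\subsubsection{Stability}
Let $\mathsf W>0$ be an approximation weight with $L/\mathsf W\in L^1_\mu$. As in
the mixture construction of \cite{BNT}, average $\tau^2$ with the normalization
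of $|L|/\mathsf W$. This at most doubles $\Lambda$. By \eqref{eq:conc}, the rule
of Theorem~\ref{thm:general} then satisfies
$\sum_m|w_m|/\mathsf W(x_m)\le2(1+\sigma)\|L/\mathsf W\|_{L^1_\mu}$, which bounds
its weighted condition number.

\subsubsection{Repeated nodes}
If single points are $\mu$-null, the nodes in Theorem~\ref{thm:ls} can instead be
taken pairwise distinct. The proof can place them at points where
$(\bs\varphi,\tau^2)$ lies in the support of its distribution under $\rho$, and
it gives the stated inequalities strictly. Each copy of a node can therefore be
replaced by a different point with nearby values of $(\bs\varphi,\tau^2)$.

\subsection{Comparison to results in \cite{BNT,MN,NSU}}
The threshold in the proof of the weight approximation theorem of \cite{BNT}
satisfies $14QJp_J\sigma^{-2}\log(4N)<\log2$, which implies \eqref{eq:J}. So
Theorem~\ref{thm:ls} applies with their $J$, and it lowers their node count by a
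factor of order $(Q/B)\sigma^{-1}\log N$. In the basic setting, their count is of
order $\sigma^{-2}K^2\log N$ and ours is $K/\sigma$. The positivity result of
Migliorati and Nobile \cite{MN} also needs at least quadratically many nodes.

For real integration problems, \cite[Corollary~2.13]{NSU} gives
$\sigma$-concentrated rules on $O(\sigma^{-2}\Lambda\log N)$ independent nodes.
Theorem~\ref{thm:general} lowers this to the optimal order $\Lambda/\sigma$. The
use of the Lewis density for this problem is theirs. They also compress their
rules to $2N$ nodes with \emph{upper} bounds on the weights
\cite[Theorem~4.2]{NSU}, whereas Theorem~\ref{thm:small} gives lower bounds.

All three papers obtain their guarantees on random nodes with high probability.
Ours hold on nodes that are only shown to exist.

\section{Signing results}\label{sec:tools}

A \emph{signing} is a vector $\bs\varepsilon\in\{-1,1\}^n$. We use the following
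three results.

\begin{theorem}[{\cite[Theorem~1.1]{GFL}}]\label{thm:komlos}
If the columns of a real matrix $\mb R$ have Euclidean norm at most $1$, then
some signing has $\|\mb R\bs\varepsilon\|_\infty<3\sqrt{2\pi}<8$.
\end{theorem}

\begin{theorem}[{\cite[Theorem~3.4]{AS}}]\label{thm:matrix}
There is a universal $C_0\ge1$ such that, for all real symmetric matrices
$\mb A_1,\dots,\mb A_n$ of equal size, some signing has
\[
  \Bigl\|\sum_j\varepsilon_j\mb A_j\Bigr\|_2\le
  C_0\Bigl(\Bigl\|\sum_j\mb A_j^2\Bigr\|_2+\max_j\tr\mb A_j^2\Bigr)^{1/2}.
\]
\end{theorem}

\begin{theorem}[{\cite[Corollary~2.3]{GFL}, in the form of
\cite[Proposition~3.2]{AS}}]\label{thm:fisher}
Let $\mathcal K\subset\R^n$ be open, convex and symmetric. Let
$f\in W^{1,1}(\R^n)$ be a probability density that vanishes almost everywhere
outside $\mathcal K$. Suppose that
$\int_{\{f>0\}}\nabla f\nabla f^\tp/f\preceq\mb F$ for a positive definite matrix
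$\mb F$ whose diagonal entries are less than $1/9$. Then $\mathcal K$ contains a
signing.
\end{theorem}

We also need a version of Theorem~\ref{thm:komlos} for matrices whose rows are
much shorter than their columns. It follows from Theorem~\ref{thm:fisher} by a
density computation of the kind made in \cite{SV,GFL,AS}. The proof is in
Appendix~\ref{app:rows}.

\begin{lemma}\label{lem:rows}
If the rows of a real matrix $\mb R$ have Euclidean norm at most $1$ and its
columns have Euclidean norm at most $F\ge1$, then some signing has
$\|\mb R\bs\varepsilon\|_\infty\le12\sqrt{\log(8F)}$.
\end{lemma}

Signings give roundings by the argument of Lov\'asz, Spencer and Vesztergombi
\cite{LSV}.

\begin{lemma}\label{lem:lsv}
Suppose that every column submatrix $\mb R'$ of $\mb R$ has a signing with
$\|\mb R'\bs\varepsilon\|_\infty\le E$. Then for every $\mb p\in[0,1]^n$ there is
$\bs\chi\in\{0,1\}^n$, vanishing where $\mb p$ vanishes, with
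$\|\mb R(\bs\chi-\mb p)\|_\infty\le E$.
\end{lemma}

\begin{proof}
If $\mb p\in2^{-s}\mathbb Z^n$ with $s\ge1$, move the coordinates with odd
numerator by $\pm2^{-s}$ according to a good signing. The result lies in
$2^{1-s}\mathbb Z^n\cap[0,1]^n$, and the error is at most $2^{-s}E$. Iterate and
sum the errors. A general $\mb p$ is a limit of dyadic vectors with the same
zeros, and there are only finitely many $\bs\chi$.
\end{proof}

\section{Thinning exact quadrature rules}\label{sec:thin}

A \emph{normalized system} $(\pi,\bs\psi,K)$ consists of a probability measure
$\pi$ on a set $D_0$, a measurable map $\bs\psi:D_0\to\R^P$, and a number $K$,
such that
\[
  \int\bs\psi\bs\psi^\tp d\pi=\mb I,\qquad
  \|\bs\psi(x)\|_2^2\le K\quad\text{for all }x\in D_0 .
\]
Here $P\ge1$ is arbitrary, and taking traces gives $K\ge P$. For a measure $\nu$
on $D_0$, write
\[
  \mb m(\nu)=\int\bs\psi\,d\nu,\qquad
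  \mb G(\nu)=\int\bs\psi\bs\psi^\tp d\nu,\qquad
  \widehat{\mb G}(\nu)=\mb G(\nu)\oplus\nu(D_0).
\]
Richter's theorem \cite{Ric,BT} states that the integrals of finitely many
integrable functions are reproduced by a finitely supported positive measure. It
lets us replace $\pi$ by a finitely supported measure with the same $\mb m$ and
$\widehat{\mb G}$, and with the same integral of one further function if desired.

We now remove the small atoms of such a measure by repeated halving. Halving by
the Kadison--Singer theorem \cite{MSS} is a standard way to keep a Gramian under
control; see \cite{NOU}. To keep exactness as well, we work with two copies of
the measure. Each copy absorbs the moment error made in halving the other,
through a least squares correction of the type used in survey calibration
\cite{DS}.

\begin{proposition}[Thinning]\label{prop:thin}
There is a universal $c_1>0$ with the following property. Let $(\pi,\bs\psi,K)$
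be a normalized system with $\pi$ finitely supported. Then $\pi$ is a convex
combination of finitely many positive measures $\nu$, supported in the support of
$\pi$, each of which satisfies
\[
  \mb m(\nu)=\mb m(\pi),\qquad\|\widehat{\mb G}(\nu)-\mb I\|_2\le\tfrac1{20},
  \qquad\text{every atom of $\nu$ has mass at least }c_1/K .
\]
\end{proposition}

\begin{proof}
\emph{One halving.} Let $t>0$ satisfy $\eta(t):=6C_0\sqrt{tK}\le1/10$, so that
$tK\le1$. Let $\alpha,\beta$ be finitely supported measures whose atoms have mass
at least $t$, and whose matrices $\widehat{\mb G}$ are within $1/2$ of $\mb I$.

Let $y_j$ be the atoms of $\beta$ with mass $\beta_j<2t$, and let $x_i$ be the
atoms of $\alpha$. Put $\mb Y_j=\bs\psi(y_j)\bs\psi(y_j)^\tp\oplus1$ and
\[
  \gamma_{ij}=\bs\psi(x_i)^\tp\mb G(\alpha)^{-1}\bs\psi(y_j),\qquad
  \mb A_j=\beta_j\bigl(\mb Y_j\oplus\diag(\gamma_{ij})_i\bigr).
\]
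We have $\tr\mb Y_j^2\le2K^2$ and $\mb Y_j^2\preceq K\mb Y_j$. Since the atoms of
$\alpha$ have mass at least $t$,
\[
  \sum_i\gamma_{ij}^2\le t^{-1}\bs\psi(y_j)^\tp\mb G(\alpha)^{-1}\bs\psi(y_j)
  \le2K/t .
\]
Hence $\tr\mb A_j^2\le4t^2(2K^2+2K/t)\le16tK$. Moreover,
$\sum_j\beta_j^2\mb Y_j^2\preceq2tK\widehat{\mb G}(\beta)\preceq3tK\mb I$ and
\[
  \sum_j\beta_j^2\gamma_{ij}^2\le
  2t\,\bs\psi(x_i)^\tp\mb G(\alpha)^{-1}\mb G(\beta)\mb G(\alpha)^{-1}\bs\psi(x_i)
  \le12tK .
\]
Theorem~\ref{thm:matrix} therefore gives a signing with
$\|\sum_j\varepsilon_j\mb A_j\|_2\le\eta(t)$. Define
\[
  g(x)=\bs\psi(x)^\tp\mb G(\alpha)^{-1}\sum_j\varepsilon_j\beta_j\bs\psi(y_j),
  \qquad\alpha_\pm=(1\mp g)\alpha,\qquad
  \beta_\pm=\beta\pm\sum_j\varepsilon_j\beta_j\delta_{y_j}.
\]
The pair $(\alpha,\beta)$ is the average of the two pairs
$(\alpha_\pm,\beta_\pm)$, and $\mb m(\alpha_\pm+\beta_\pm)=\mb m(\alpha+\beta)$.
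The diagonal block of the signed sum shows that $|g(x_i)|\le\eta(t)\le1/10$. So
each atom of $\alpha$ keeps at least $9/10$ of its mass. Each atom $y_j$ is
deleted or doubled, so all atoms of $\beta_\pm$ have mass at least $2t$. Finally,
$\widehat{\mb G}(\beta)$ changes by at most $\eta(t)$, and
$\widehat{\mb G}(\alpha)$ by at most $\frac32\eta(t)$.

\emph{Iteration.} Put $t_s=2c_1(2/3)^s/K$, with $c_1$ so small that
$3\sum_{s\ge0}\eta(t_s)\le1/20$. Choose $s_0$ such that all atoms of $\pi$ have
mass at least $t_{s_0}$, and start from $(\alpha,\beta)=(\pi,\pi)$.

For $s=s_0,\dots,1$, first halve $\beta$ with $t=t_s$. Then exchange the roles
and halve $\alpha$ with $t=0.9t_s$. After this round all atoms of both measures
have mass at least $1.8t_s\ge t_{s-1}$, and each $\widehat{\mb G}$ has changed by
at most $3\eta(t_s)$. Thus both matrices stay within $1/20$ of $\mb I$, and the
hypotheses of the halving step persist.

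Following both outcomes of every halving writes $(\pi,\pi)$ as an average of
final pairs. For each final pair take $\nu=(\alpha+\beta)/2$.
\end{proof}

\section{Rounding least squares weights}\label{sec:round}

A thinned rule has real weights $\mb a$. To turn it into a least squares rule, we
must round $\mb a$ to a grid and then recompute the least squares correction.
The correction at the rounded vector $\mb b$ involves the inverse of the Gramian
at $\mb b$, so it is not linear in $\mb b$.

Applying Theorem~\ref{thm:komlos} to the linearization leaves a quadratic error.
The direct bound on that error is of order $\eta^2\sqrt n$, in the notation below,
which is too large. We therefore round repeatedly, on nested sets of coordinates.
Every rounding deliberately overshoots, so that the next correction points back
and no coordinate leaves its grid cell.

For $\bs\Psi\in\R^{n\times P}$ and $\mb b\in\R^n$, write
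$\mb G[\mb b]=\bs\Psi^\tp\diag(\mb b)\bs\Psi$.

\begin{theorem}[Nonlinear rounding]\label{thm:round}
Let $\mb a\in[0,\infty)^n$ and $\mb h\in(0,\infty)^n$. Suppose that $\mb G[\mb a]$
is positive definite and
\begin{equation}\label{eq:bessel}
  \|\mb h\|_\infty\,\bs\Psi^\tp\bs\Psi\preceq\eta\,\mb G[\mb a],\qquad
  0<\eta\le10^{-7}.
\end{equation}
Then there are $\mb b$, with $b_j\in h_j\mathbb Z_{\ge0}$ and
$|b_j-a_j|\le h_j$, and $\mb v\in\operatorname{range}\bs\Psi$, such that
\[
  \bs\Psi^\tp\bigl(\mb b\circ(\mb 1+\mb v)\bigr)=\bs\Psi^\tp\mb a,\qquad
  \|\mb v\|_\infty\le3\cdot10^5\,\eta .
\]
Moreover,
$(1-\eta)\mb G[\mb a]\preceq\mb G[\mb b]\preceq(1+\eta)\mb G[\mb a]$.
\end{theorem}

\begin{proof}
Call $\mb b$ a \emph{corner} if each $b_j$ takes one of the two values
$h_j\lfloor a_j/h_j\rfloor$ and $h_j\lfloor a_j/h_j\rfloor+h_j$. By
\eqref{eq:bessel}, every corner satisfies the last assertion. Put
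$\mb H=\diag(\mb h)$ and
$\mb T(\mb b)=\bs\Psi\mb G[\mb b]^{-1}\bs\Psi^\tp\mb H$. For every corner,
$\|\mb T(\mb b)\|_2\le\eta/(1-\eta)\le2\eta$. For
$\mb u\in\operatorname{range}\bs\Psi$ and $\mb y\in\R^n$ we have
\begin{equation}\label{eq:T}
  \bs\Psi^\tp(\mb b\circ\mb u)=\bs\Psi^\tp\mb H\mb y
  \quad\Longleftrightarrow\quad\mb u=\mb T(\mb b)\mb y .
\end{equation}

\emph{Step 1: The invariants.} Set
\[
  q=\frac9{10},\qquad\theta_r=\frac1{500(r+1)},\qquad F_r=1500^r\,r!\,.
\]
For $r=0,1,\dots$ we construct a corner $\mb b^r$, vectors $\mb v^r,\mb z^r$,
nested sets $A_r\subset[n]$, and an $n\times n$ matrix $\mb R_r$. Write
$\mb T_r=\mb T(\mb b^r)$. Let $d^r_j\in\{-1,1\}$ be the direction from $b^r_j$ to
the other corner value of coordinate $j$. We maintain three properties.
\begin{enumerate}
\item[(I1)] $\mb v^r\in\operatorname{range}\bs\Psi$, the vector $\mb z^r$
vanishes outside $A_r$, and
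$\bs\Psi^\tp(\mb b^r\circ(\mb 1+\mb v^r)+\mb H\mb z^r)=\bs\Psi^\tp\mb a$.
\item[(I2)] $0\le d^r_jz^r_j\le1/2$ for every $j$.
\item[(I3)] The rows of $\mb R_r$ have Euclidean norm at most $q^r$, and
$\|\mb R_r\|_2\le q^rF_r$.
\end{enumerate}
They hold at $r=0$ if $\mb b^0$ is a corner nearest to $\mb a$ and
\[
  \mb v^0=0,\qquad\mb z^0=\mb H^{-1}(\mb a-\mb b^0),\qquad A_0=[n],\qquad
  \mb R_0=\mb T_0/(2\eta).
\]
Let $r_*$ be the least integer $r\ge0$ with $q^r\sqrt n\le1$. The construction
stops at time $r_*+1$.

\emph{Step 2: One linear rounding.} Let $r<r_*$. Write
$\mb R_r=\mb X_r+\mb S_r$, where $\mb X_r$ keeps the entries of modulus greater
than $\theta_rq^r$. (Setting aside the entries that are large for their row is a
familiar device; see for instance \cite{Ban}.) By (I3), the rows of $\mb X_r$
have $\ell^1$ norm at most $q^r/\theta_r$, and its columns have $\ell^1$ norm at
most $q^rF_r^2/\theta_r$. Schur's test gives
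$\|\mb X_r\|_2\le q^rF_r/\theta_r$. Thus
\begin{equation}\label{eq:XS}
  \|\mb X_r\|_{\infty\to\infty}\le500(r+1)q^r,\qquad
  \|\mb S_r\|_2\le2q^rF_r/\theta_r .
\end{equation}
Let $S_{ij}$ be the entries of $\mb S_r$. Consider the matrix with the $2n$ rows
\[
  \bigl(q^{-r}S_{ij}d^r_j\bigr)_j,\qquad
  \bigl(q^{-2r}\theta_r^{-1}S_{ij}^2\bigr)_j,\qquad i\in[n].
\]
Each row of the second kind is dominated entrywise in modulus by the
corresponding row of the first kind. So the rows have norm at most $1$, and the
columns have norm at most $2F_r$. Also $\log(16F_r)\le9(r+1)^2$.

Put $\mb p=\frac43\mb d^r\circ\mb z^r$, which lies in $[0,2/3]^n$ by (I2).
Lemmas~\ref{lem:rows} and \ref{lem:lsv} round $\mb p$ to some
$\bs\chi\in\{0,1\}^n$, supported in $A_r$, with error at most $36(r+1)$ in each
of these rows. Define
\[
  \bs\Delta^r=\mb d^r\circ\bs\chi,\qquad
  \mb e^r=\mb z^r-\tfrac34\bs\Delta^r=\tfrac34\mb d^r\circ(\mb p-\bs\chi).
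\]
The two kinds of rows give, respectively,
\begin{equation}\label{eq:two}
  \|\mb S_r\mb e^r\|_\infty\le27(r+1)q^r,\qquad
  \sum_j\chi_jS_{ij}^2\le\Bigl(\frac23+\frac{36}{500}\Bigr)q^{2r}\le\frac34q^{2r}.
\end{equation}

For $r=r_*$ we take instead $\mb X_r=\mb R_r$, $\mb S_r=0$,
$\bs\chi=\bs\Delta^r=0$ and $\mb e^r=\mb z^r$. Then
$\|\mb X_{r_*}\|_{\infty\to\infty}\le q^{r_*}\sqrt n\le1$.

\emph{Step 3: The update.} Let $A_{r+1}$ be the support of $\bs\chi$, and let
$\bs\Pi_{r+1}$ be the coordinate projection onto $A_{r+1}$. Put
\begin{gather*}
  \mb b^{r+1}=\mb b^r+\mb H\bs\Delta^r,\qquad
  \mb v^{r+1}=\mb v^r+\mb T_r\mb e^r,\qquad
  \mb z^{r+1}=-\bs\Delta^r\circ\bigl(\tfrac14\mb 1+\mb v^{r+1}\bigr),\\
  \mb R_{r+1}=\mb S_r\bs\Pi_{r+1}\bigl(\mb I-\diag(\bs\Delta^r)\mb T_{r+1}\bigr).
\end{gather*}
Then $\mb b^{r+1}$ is a corner, and
\[
  \mb b^{r+1}\circ(\mb 1+\mb v^{r+1})+\mb H\mb z^{r+1}
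  =\mb b^r\circ(\mb 1+\mb v^r)+\mb b^r\circ\mb T_r\mb e^r+\tfrac34\mb H\bs\Delta^r .
\]
Applying $\bs\Psi^\tp$ and using \eqref{eq:T} gives (I1) at time $r+1$.

The last factor of $\mb R_{r+1}$ has norm at most $1+2\eta$. By \eqref{eq:two},
the rows of $\mb R_{r+1}$ have norm at most
$(1+2\eta)\sqrt{3/4}\,q^r\le q^{r+1}$. By \eqref{eq:XS},
$\|\mb R_{r+1}\|_2\le3q^{r+1}F_r/\theta_r=q^{r+1}F_{r+1}$. This is (I3).

On $A_{r+1}$ we have $\mb d^{r+1}=-\bs\Delta^r$. So (I2) holds at time $r+1$ as
soon as $\|\mb v^{r+1}\|_\infty\le1/4$, which we prove next.

\emph{Step 4: The accumulated correction.} Suppose that the construction has
reached time $t\ge1$, with (I2) known at all earlier times. For $0\le r\le t$ put
\[
  \mb y^r=\mb z^r-\mb z^t-\mb H^{-1}(\mb b^t-\mb b^r)\circ(\mb 1+\mb v^t).
\]
Then $\mb y^t=0$, and $\mb y^r$ vanishes outside $A_r$. Since $\mb b^t$ and
$\mb b^r$ are both corners, for $r<t$ we have
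\begin{equation}\label{eq:y}
  \|\mb y^r\|_\infty\le\tfrac12+\bigl(\tfrac14+\|\mb v^t\|_\infty\bigr)
  +\bigl(1+\|\mb v^t\|_\infty\bigr)\le2+2\|\mb v^t\|_\infty .
\end{equation}
Subtracting (I1) at times $r$ and $t$, and using \eqref{eq:T}, gives
$\mb v^t-\mb v^r=\mb T_r\mb y^r$. The definitions in Step~3 then yield
\[
  \mb y^r-\mb y^{r+1}=\mb e^r-\bs\Delta^r\circ(\mb v^t-\mb v^{r+1})
  =\mb e^r-\diag(\bs\Delta^r)\mb T_{r+1}\mb y^{r+1}.
\]
The vector $(\mb I-\diag(\bs\Delta^r)\mb T_{r+1})\mb y^{r+1}$ vanishes outside
$A_{r+1}$. Therefore
\[
  \mb R_r\mb y^r=\mb X_r\mb y^r+\mb S_r\mb e^r+\mb R_{r+1}\mb y^{r+1}.
\]
Since $\mb v^t=2\eta\mb R_0\mb y^0$, summing over $r$ gives
\[
  \mb v^t=2\eta\sum_{r<t}\bigl(\mb X_r\mb y^r+\mb S_r\mb e^r\bigr).
\]
Now use \eqref{eq:XS}, \eqref{eq:two}, \eqref{eq:y} and
$\sum_{r\ge0}(r+1)q^r=100$ to obtain
\[
  \|\mb v^t\|_\infty\le2\eta\bigl[50001\,(2+2\|\mb v^t\|_\infty)+2700\bigr].
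\]
As $\eta\le10^{-7}$, it follows that
$\|\mb v^t\|_\infty\le3\cdot10^5\eta<1/4$. This proves (I2) at time $t$ and
closes the induction.

At $t=r_*+1$ we have $\mb z^t=0$, so $\mb b^t$ and $\mb v^t$ have the required
properties.
\end{proof}

\section{Concentration results}\label{sec:proofs}

\subsection{Nodes for a prescribed weight function}
Thinning and rounding combine as follows.

\begin{proposition}\label{prop:grid}
There are universal constants $\eta_1>0$ and $C_1\ge1$ with the following
property. Let $(\pi,\bs\psi,K)$ be a normalized system on $D_0$, and let
$0<\eta\le\eta_1$. Let $h:D_0\to(0,\eta/K]$ be measurable, with
$M_0=\int h^{-1}d\pi<\infty$. Then there are nodes $x_1,\dots,x_M\in D_0$, at most
$C_1K$ of them distinct, and a function $f=\mb c^\tp\bs\psi$ with
$\mb c\in\R^P$, such that
\begin{gather*}
  |M-M_0|\le C_1K,\qquad\max_m|f(x_m)|\le C_1\eta,\\
  \sum_{m=1}^Mh(x_m)\bigl(1+f(x_m)\bigr)\bs\psi(x_m)=\mb m(\pi),\qquad
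  \Bigl\|\sum_{m=1}^Mh(x_m)\bs\psi(x_m)\bs\psi(x_m)^\tp-\mb I\Bigr\|_2\le\frac1{10}.
\end{gather*}
\end{proposition}

\begin{proof}
By Richter's theorem we may assume that $\pi$ is finitely supported. Among the
measures of Proposition~\ref{prop:thin} there are two, $\nu_-$ and $\nu_+$, with
$\int h^{-1}d\nu_-\le M_0\le\int h^{-1}d\nu_+$. Let $\nu$ be a convex combination
of them with $\int h^{-1}d\nu=M_0$. Then $\mb m(\nu)=\mb m(\pi)$ and
$\|\mb G(\nu)-\mb I\|_2\le1/20$.

Let $y_1,\dots,y_n$ be the points in the union of the supports of $\nu_\pm$.
Each $\nu_\pm$ has total mass at most $21/20$, so $n\le3K/c_1$. Let $\bs\Psi$
have rows $\bs\psi(y_j)^\tp$, and put $a_j=\nu(\{y_j\})$ and $h_j=h(y_j)$. The
lower bound on the atoms gives
\[
  \bs\Psi^\tp\bs\Psi\preceq\frac K{c_1}\bigl(\mb G(\nu_-)+\mb G(\nu_+)\bigr)
  \preceq\frac{3K}{c_1}\mb G[\mb a].
\]
Hence \eqref{eq:bessel} holds with $3\eta/c_1$ in place of $\eta$, provided that
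$\eta_1\le10^{-7}c_1/3$.

Apply Theorem~\ref{thm:round}, write $\mb v=\bs\Psi\mb c$, and list the point
$y_j$ exactly $b_j/h_j$ times. The number of nodes is $M=\sum_jb_j/h_j$, which
differs from $\sum_ja_j/h_j=M_0$ by at most $n$. The other assertions are those
of Theorem~\ref{thm:round}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ls}}
Rescaling $\cL$ rescales $w_m$ and $\omega$ alike, so assume $\|L\|=1$. Put
$\epsilon=Qp_J\le\sigma/20$ and
\[
  D_0=\{\tau^2>0,\ k<JL^2,\ L^2\le B\tau^2\}.
\]
We first move the contribution of $D\setminus D_0$ onto $D_0$.

By the coverage condition and the definition of $B$, we have $k\ge JL^2$
$\mu$-almost everywhere on $D\setminus D_0$. Also
$\rho(D\setminus D_0)=p_J\le\epsilon$ and
$\int_{D\setminus D_0}k\,d\mu\le\epsilon$. Hence
\[
  \mb G_0=\int_{D_0}\bs\varphi\bs\varphi^\tp d\mu,\qquad
  \mb r=\int_{D\setminus D_0}L\bs\varphi\,d\mu
\]
satisfy $(1-\epsilon)\mb I\preceq\mb G_0\preceq\mb I$ and
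$\|\mb r\|_2\le\epsilon/\sqrt J$. On $D_0$ define
$g=\bs\varphi^\tp\mb G_0^{-1}\mb r/L$, so that $|g|\le2\epsilon$, and let
$d\pi=(1+g)L^2d\mu$. Then
\[
  \int_{D_0}\frac{\bs\varphi}L\,d\pi=\int_{D_0}L\bs\varphi\,d\mu+\mb r=\bs\ell .
\]
Multiplying by $\bs\ell^\tp$ shows that $\pi$ is a probability measure. The
matrix $\bs\Gamma=\int_{D_0}L^{-2}\bs\varphi\bs\varphi^\tp d\pi$ satisfies
$\|\bs\Gamma-\mb I\|_2\le3\epsilon$. So, with
$\bs\psi=\bs\Gamma^{-1/2}\bs\varphi/L$, the triple $(\pi,\bs\psi,2J)$ is a
normalized system.

Apply Proposition~\ref{prop:grid} with
\[
  \eta=\sigma\min\Bigl\{\eta_1,\frac1{100C_1}\Bigr\},\qquad
  M_1=\frac{2BJ}\eta,\qquad h=\frac{L^2}{M_1\tau^2}\le\frac\eta{2J}.
\]
Here $M_0=M_1\int_{D_0}(1+g)\,d\rho$, so $|M_0/M_1-1|\le3\epsilon$. Also
$|M-M_0|\le2C_1J\le C_1\eta M_1$. Therefore
\[
  |M/M_1-1|\le0.16\,\sigma,\qquad\max_m|f(x_m)|\le0.01\,\sigma .
\]
In particular $M\le CBJ/\sigma$. The empirical Gramian is
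\[
  \mb G^{(M)}=\frac{M_1}M\,\bs\Gamma^{1/2}
  \Bigl(\sum_mh(x_m)\bs\psi(x_m)\bs\psi(x_m)^\tp\Bigr)\bs\Gamma^{1/2},
\]
so its eigenvalues lie in $[0.7,1.3]$.

Multiplying the moment identity of Proposition~\ref{prop:grid} by
$\bs\Gamma^{1/2}$ shows that the weights
\[
  w_m=\frac{L(x_m)(1+f(x_m))}{M_1\tau^2(x_m)}
\]
are exact. On $D_0$ the function $L(1+f)$ agrees with an element of $V$. By the
uniqueness noted after \eqref{eq:ls}, these are the least squares weights.
Finally, $Mw_m/\omega(x_m)=(M/M_1)(1+f(x_m))$ differs from $1$ by less than
$\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{ssec:general}
Remove a $\mu$-null set from $\{\lambda>0\}$ to get a set $D_0$ on which $L\ne0$,
the inequality in \eqref{eq:env} holds, and every function
$\operatorname{Re}(\overline Lv)$ equals its expansion in the $u_i$ pointwise.
This is possible because $V$ is finite-dimensional. On $D_0$ put
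\begin{equation}\label{eq:system}
  d\pi=\frac\lambda{K_\lambda}\,d\mu,\qquad
  \bs\psi=\frac{\sqrt{K_\lambda}}\lambda\,(u_1,\dots,u_P)^\tp .
\end{equation}
By \eqref{eq:env}, $(\pi,\bs\psi,K_\lambda)$ is a normalized system.

Suppose that real numbers $s_m$ and nodes $x_m\in D_0$ satisfy
$\sum_ms_m\bs\psi(x_m)=\mb m(\pi)$. Then the coefficients
$s_mK_\lambda/\lambda(x_m)$ integrate every $u\in U$ exactly. Applying this to
$\operatorname{Re}(\overline Lv)$ and to
$\operatorname{Im}(\overline Lv)=\operatorname{Re}(\overline L(-iv))$ shows that
\begin{equation}\label{eq:transfer}
  w_m=\frac{s_mK_\lambda}{\lambda(x_m)}\,\overline{L(x_m)}
  \quad\text{defines a rule that is exact on }V.
\end{equation}

We may also assume that $\lambda\le\Lambda\tau^2$ everywhere on $D_0$.
Integrating gives $K_\lambda\le\Lambda$. Take the constant $C$ in the theorem so
large that $\Lambda/M\le\eta_1$ and $\theta:=8C_1\Lambda/M\le\sigma/4$. Apply
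Proposition~\ref{prop:grid} with $\eta=\Lambda/M$ and
$h=\lambda/(K_\lambda M\tau^2)$. Then $M_0=M\rho(D_0)=M$.

By \eqref{eq:transfer} we obtain an exact rule on at most $C_1K_\lambda$ distinct
points $y_j$, with multiplicities $n_j\ge1$. Each copy of $y_j$ has weight
$(1+f(y_j))\omega(y_j)/M$, where $|f(y_j)|\le\theta/8$. The total number of nodes
satisfies $|\sum_jn_j-M|\le C_1\Lambda$.

It remains to make this number equal to $M$. Call $j$ \emph{heavy} if
$n_j\ge M/(4C_1\Lambda)$. The other indices carry at most $M/4$ nodes, so the
heavy ones carry at least $M/4$. For heavy $j$ we have $\theta n_j\ge2$. Hence
\[
  \sum_{j\text{ heavy}}\lfloor\theta n_j\rfloor
  \ge\frac\theta2\cdot\frac M4=C_1\Lambda .
\]
So there are integers $n_j'$ with $|n_j'-n_j|\le\theta n_j$ and $\sum_jn_j'=M$.
Divide the total weight at $y_j$ equally among $n_j'$ copies. The rule stays
exact, and the ratio $Mw/\omega(y_j)=(1+f(y_j))n_j/n_j'$ differs from $1$ by at
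most $2\theta\le\sigma$. \qed

\section{Pruning without small weights}\label{sec:prune}

We now prove Theorem~\ref{thm:small}. We reserve a set of nodes of maximal
volume, prune the other nodes, and let the reserved nodes absorb the cost of
rounding away small weights. Maximal volume is combined with Carath\'eodory's
theorem in a similar way in the quantitative Steinitz theorem of Ivanov and
Nasz\'odi \cite{IN}. The bound \eqref{eq:lev} is known from the study of
rectangular maximal volume submatrices \cite{MO}.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Use the normalized system \eqref{eq:system}, and put $\delta=c_1/K_\lambda$ and
$t=(\delta/16)\sqrt{r/P}$. By \eqref{eq:transfer}, it suffices to find a measure
with moment vector $\mb m(\pi)$ and at most $2P+r-1$ atoms, each of mass at least
$t$.

Richter's theorem and Proposition~\ref{prop:thin} give a measure $\nu$ with
$\mb m(\nu)=\mb m(\pi)$ whose atoms $y_j$ have mass at least $\delta$. The vectors
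$\bs\psi_j=\bs\psi(y_j)$ span $\R^P$. If there are at most $2P+r-1$ atoms, we are
done. Otherwise choose a set $A$ of $P+r-1$ indices that maximizes the
determinant of $\bs\Gamma=\sum_{i\in A}\bs\psi_i\bs\psi_i^\tp$. This determinant
is positive.

Fix $j\notin A$, and let $\bs\Gamma'=\bs\Gamma+\bs\psi_j\bs\psi_j^\tp$. The $P+r$
numbers $l_i=\bs\psi_i^\tp\bs\Gamma'^{-1}\bs\psi_i$, $i\in A\cup\{j\}$, sum to
$P$. Since $\det(\bs\Gamma'-\bs\psi_i\bs\psi_i^\tp)=(1-l_i)\det\bs\Gamma'$, the
choice of $A$ makes $l_j$ the smallest of them. So $l_j\le P/(P+r)$. With
$\gamma_{ij}=\bs\psi_i^\tp\bs\Gamma^{-1}\bs\psi_j$, we get
\begin{equation}\label{eq:lev}
  \bs\psi_j=\sum_{i\in A}\gamma_{ij}\bs\psi_i,\qquad
  \sum_{i\in A}\gamma_{ij}^2=\bs\psi_j^\tp\bs\Gamma^{-1}\bs\psi_j
  =\frac{l_j}{1-l_j}\le\frac Pr .
\end{equation}

By Carath\'eodory's theorem for cones, the part of $\nu$ outside $A$ can be
replaced by at most $P$ of its atoms, with new masses $a_j>0$ and the same moment
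vector. Let $Z$ index those with $a_j<t$. By \eqref{eq:lev},
Theorem~\ref{thm:komlos} and Lemma~\ref{lem:lsv}, there are $\chi_j\in\{0,1\}$,
$j\in Z$, such that the numbers $e_i=\sum_{j\in Z}\gamma_{ij}(a_j-t\chi_j)$
satisfy
\[
  |e_i|\le8t\sqrt{P/r}=\delta/2,\qquad i\in A .
\]
Replace $a_j$ by $t\chi_j$ for $j\in Z$, and add $e_i$ to the mass at $y_i$ for
$i\in A$. By \eqref{eq:lev} the moment vector is unchanged. There are at most
$|A|+P$ atoms left, and each has mass at least $\min\{t,\delta/2\}=t$.
\end{proof}

\section{Examples}\label{sec:examples}

The three examples below prove Proposition~\ref{prop:lower}. In each of them
$\cL$ is integration against a probability measure and $1\in V$, so $L=1$.

\subsection{Two cells of nearly equal mass}
Let $\beta=(1+\sigma)/(1-\sigma)\le7/5$, and let $V$ consist of all functions on
$D=[N]$. Give the points $1$ and $2$ the masses $\mu_1=1/K$ and
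$\mu_2=\beta^2/K$. Divide the remaining mass equally among the other points.
Since $K\ge N+1$, every mass is at least $1/K$. As $k(i)=1/\mu_i$, we have
$\max k=K$.

Suppose that a $\sigma$-concentrated rule uses the point $i$ exactly $n_i$ times.
Exactness on the indicator of $i$ gives $|M\mu_i-n_i|\le\sigma n_i$. Hence
$\beta\le n_2/n_1\le\beta^3$. In particular $n_2\ge n_1+1$, and so
\[
  1\le(\beta^3-1)n_1\le10.5\,\sigma n_1 .
\]
The last inequality holds because $\beta^3-1$ is convex in $\sigma$, vanishes at
$0$, and equals $1.744$ at $1/6$. Thus $M\ge(1-\sigma)Kn_1\ge K/(13\sigma)$.

\subsection{A perturbed cross-polytope}
Let $D=\{\pm\mb e_1,\dots,\pm\mb e_{N-1}\}\subset\R^{N-1}$, with masses
$\mu(\{\pm\mb e_i\})=(1\pm\epsilon)/(2N-2)$. Let $V$ be the affine functions.
Then $k(x)\le1/\mu(\{x\})\le4N$.

A rule on at most $2N-3$ distinct nodes omits one of the points $\pm\mb e_i$ for
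some $i$. The $i$th coordinate function has integral $\epsilon/(N-1)$. Exactness
therefore forces the total weight at the opposite point to have modulus
$\epsilon/(N-1)$.

\subsection{Induced and mixture sampling}
Let $0<p<\theta/12$ and $D=\{0,1,2\}$, with $\mu(\{1\})=p$ and $\mu(\{2\})=p^4$.
Let $V=\operatorname{span}\{1,v\}$, where $v$ takes the values $0,1,p^{-2}$ at
$0,1,2$. The mean of $v$ is $p+p^2$, and its variance lies in $[1,2]$. Hence
$k(1)\le2$ and $k(2)\ge p^{-4}/4$. It follows that $\tau^2(1)\le1$ and
$\tau^2(2)\ge\theta p^{-4}/8$.

In a $\frac12$-concentrated rule, all weights have positive real part. The nodes
at $2$ contribute at most $12p^2/\theta<p$ to the integral of $v$, so there must
be a node at $1$. The real part of its weight is at least $1/(2M)$ and at most
$p+p^2\le2p$. Hence $M\ge1/(4p)$, which is unbounded as $p\to0$.

\section{Conclusion}\label{sec:conclusion}

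In the basic setting, least squares weights can be brought within a relative
tolerance $\sigma$ of their reference values on $O(K/\sigma)$ nodes, and this
order is optimal in the worst case. For arbitrary functionals, the same
concentration relative to the Lewis density needs only $O(N/\sigma)$ nodes, if
other weights are allowed.

Several questions remain. The constants are large, and we do not know how to find
the nodes efficiently. Theorem~\ref{thm:ls} is restricted to real pairs, because
the overshoot in Theorem~\ref{thm:round} uses the order of the real line. We have
not determined the best dependence on $B$ in that theorem. Finally, we do not
know whether the factor $\sqrt N$ in Corollary~\ref{cor:basic}(3) is necessary,
that is, whether $2N$ nodes always allow weights of size $c/K$.

\appendix

\section{Proof of Lemma~\ref{lem:rows}: Signings for short rows}\label{app:rows}

Let $\mb r_i$ be the nonzero rows of $\mb R$, and put $s=10\sqrt{\log(8F)}$, so
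that $s>\pi/2$. Define
\[
  \phi(t)=\begin{cases}
    1,&|t|\le s,\\
    \cos^2(|t|-s),&s<|t|<s+\pi/2,\\
    0,&|t|\ge s+\pi/2 .
  \end{cases}
\]
This function is even and log-concave, and its derivative is Lipschitz. Let $f$
be the probability density on $\R^n$ proportional to
\[
  e^{-\|\mb x\|_2^2/50}\prod_i\phi(\langle\mb r_i,\mb x\rangle).
\]
It vanishes outside the open symmetric convex set
$\mathcal K=\{\|\mb R\mb x\|_\infty<s+\pi/2\}$.

The gradient of $f$ is locally Lipschitz, and the derivatives of $f$ of order at
most two have Gaussian decay. So $\int\partial_{\mb u}^2f=0$ for every $\mb u$.
Almost everywhere on $\mathcal K$ we have
$(\partial_{\mb u}f)^2/f=\partial_{\mb u}^2f+f\,\partial_{\mb u}^2(-\log f)$.
Integrating gives
\begin{equation}\label{eq:fisher}
  \int_{\mathcal K}\frac{(\partial_{\mb u}f)^2}f
  =\frac{\|\mb u\|_2^2}{25}+\sum_i\zeta_i\langle\mb r_i,\mb u\rangle^2,\qquad
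  \zeta_i=\int_{\mathcal K}(-\log\phi)''(\langle\mb r_i,\mb x\rangle)f(\mb x)\,d\mb x .
\end{equation}

The density of $\langle\mb r_i,\mb x\rangle$ under $f$ has the form
$\phi(t)g_i(t)$, where
\[
  g_i(t)=e^{-t^2/(50\|\mb r_i\|_2^2)}\,\tilde g_i(t).
\]
Up to a constant factor, $\tilde g_i$ is obtained by integrating the other
factors of $f$ over translates of $\mb r_i^\perp$. It is even, and it is
log-concave by Pr\'ekopa's theorem \cite{Pre}. Hence it is nonincreasing on
$[0,\infty)$. Since $\|\mb r_i\|_2\le1$, it follows that
$g_i(s+t)\le e^{-s^2/50}g_i(t)$ for $t\ge0$.

The function $(-\log\phi)''$ vanishes on $(-s,s)$ and equals $2/\phi$ for
$s<|t|<s+\pi/2$. Also $\phi=1$ on $[0,\pi/2]$, so that
$2\int_0^{\pi/2}g_i\le1$. Therefore
\[
  \zeta_i=4\int_0^{\pi/2}g_i(s+t)\,dt\le2e^{-s^2/50}=\frac1{32F^2}.
\]
By \eqref{eq:fisher}, the Fisher information matrix of $f$ is at most
$\mb F=\mb I/25+\mb R^\tp\mb R/(32F^2)$. The diagonal entries of $\mb F$ are at
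most $1/25+1/32<1/9$. Theorem~\ref{thm:fisher} now gives a signing with
\[
  \|\mb R\bs\varepsilon\|_\infty<s+\pi/2\le12\sqrt{\log(8F)}. \qed
\]

\end{document}
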